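# The Price of Radial Discounting: Tight Limits on Second-Order Regret for Linear Bandits on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, which regret bounds of the form $F+B\sqrt{V_T}$ are attainable for adversarial linear bandits on the $d$-dimensional Euclidean ball. Here $V_T$ sums the squared losses, discounting the component along the learner's mean action by a concave function of its distance to the boundary. For the discount of Mayo [2026] and $B\ge\sqrt d$, the bound is attainable exactly when $B^2(F+B^2)(F^2+B^2/d)\gtrsim T$. The optimal exponent of $F+B^2$, previously known to lie between $1/4$ and $1/3$, is therefore $1/4$. With a polylogarithmic additive term, the optimal multiplier is $\sqrt d+(dT)^{1/6}$; the previous lower bound was $T^{1/8}$. The radial weight can fall to $1/d$ at no cost, while a substantially smaller weight forces an additive term growing as $T^{1/4}$. The lower bound uses i.i.d. losses and constant confidence. The matching algorithm works against adaptive adversaries and probes at logarithmically many amplitudes. We also prove that the usual explore-or-exploit sampler cannot attain even $\widetilde O(1+\sqrt{d\sum_t\|\theta_t\|^2})$.

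## 1 Introduction

A learner on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$ plays $a_t\in\mathbb B$ and sees the single number $\langle a_t,\theta_t\rangle$. Its regret $\mathrm{Reg}_T$ compares it with the best fixed action for the losses $\theta_1,\dots,\theta_T\in\mathbb B$. Write its conditional mean action as $z_t=(1-p_t)e_t$, with unit *leader* $e_t$ and *depth* $p_t\in[0,1]$.

Mayo [2026] proves $\widetilde O(\sqrt{dT})$ high-probability regret and refines the bound using
$$V_T=\sum_{t\le T}\bigl\{\|\theta_t\|^2-(1-p_t)\langle e_t,\theta_t\rangle^2\bigr\},$$
in which radial loss has weight $p_t$. For guarantees $F+B\sqrt{V_T}$, that paper places the least value of $F+B^2$ between $\Omega(T^{1/4})$ and $\widetilde O(d+(dT)^{1/3})$, and leaves the exponent open.

We find the whole trade-off for every concave discount. A *weight* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(1)=1$. Consider the guarantee
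$$\mathrm{Reg}_T\le F+B\sqrt{V_T^\omega},\qquad V_T^\omega=\sum_{t\le T}\bigl\{\|\theta_t\|^2-(1-\omega(p_t))\langle e_t,\theta_t\rangle^2\bigr\}.\tag{1}$$
On a constant unit loss, staying at depth $p$ below the best action costs $Tp$. The largest depth that (1) pays for, and an index built from it, are
$$p_\star=\max\bigl\{p\in[0,1]:Tp\le F+B\sqrt{T\omega(p)}\bigr\},\qquad \kappa_T=B^2F^2p_\star+\frac{B^4\omega(p_\star)}d.\tag{2}$$

**Theorem 1 (Attainable second-order bounds).** *There are absolute constants $c_0\in(0,1]$ and $C$ such that the following hold for all $d\ge2$, all $F,B\ge1$ and every weight $\omega$.*

*(a) If some learner satisfies (1) with probability at least $3/4$ on every deterministic loss sequence of length $T$, then $\kappa_T\ge c_0$.*

*(b) Let $B\ge\sqrt d$ and $\delta\in(0,1)$. For any adaptive adversary, there is an event of probability at least $1-\delta$ on which Algorithm 1 satisfies, for all $T\ge1$,*
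$$\mathrm{Reg}_T\le C\log^4(eT/\delta)\Bigl\{F+B\bigl(1+\kappa_T^{-1/2}\bigr)\sqrt{V_T^\omega}\Bigr\}.$$

Thus Algorithm 1 matches, up to logarithms, every guarantee (1) with $B\ge\sqrt d$ that any learner attains. Smaller multipliers are of little use. For $T\ge d^3$ the minimax expected regret is $\widetilde\Omega(\sqrt{dT})$ [Jacobsen et al., 2026, Theorem 5.2]. Since $V_T^\omega\le T$, a multiplier much below $\sqrt d$ forces $F$ to that order at confidence $1-1/T$.

**Approach.** The hard instance has a weak constant loss along one ray, interrupted by large spikes at random times. Exploration costs regret linearly in the weak loss, but that loss enters $V_T^\omega$ only quadratically. The learner can therefore afford little exploration, and about $1/p_\star$ spikes escape it. Each spike has a tangential part of constant size. A radial part of size $d^{-1/2}$ suffices to hide it from small perturbations of the leader. These radial parts increase $V_T^\omega$, which accounts for the second term of $\kappa_T$.

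The algorithm clips its loss estimates and bounds the resulting bias in three ways: by the tangential loss, by the number of spikes it could have missed, and by the radial loss needed to hide them. The last bound comes from probes at every dyadic amplitude between about $\sqrt{p_t}$ and one.

**Outline.** Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 proves Theorem 1(b). Section 5 evaluates the criterion and states the limitation of explore-or-exploit sampling. Appendices A and B supply the supporting lemmas, and Appendix C proves both lower bounds.

### 1.1 Related work

Table 1 compares our results with the closest work.

**Table 1.** The weight $\omega(p)=p$, for $T\ge d^5$ and up to logarithms.

| Quantity minimised | Lower bound [Mayo, 2026] | Upper bound [Mayo, 2026] | Optimal order (Corollary 6) |
|---|---|---|---|
| $F+B^2$ | $T^{1/4}$ | $(dT)^{1/3}$ | $T^{1/4}$ |
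| $F$, given $B=\sqrt d$ | $(T/d)^{1/3}$ | $\sqrt T$ | $(T/d)^{1/3}$ |
| $B$, given $F=1$ | $T^{1/8}$ | none stated | $(dT)^{1/6}$ |

Mayo [2026, Theorem 10] proves $B^2(F+B^2)^3\gtrsim T$ at confidence $1-1/(16T)$. Our condition has the same order when $F\ge B^2$ and is stronger otherwise. Masking a tangential loss by smooth radial noise, and measuring information in Hellinger distance, come from that proof. The weak background, random spike times and $d^{-1/2}$ mask are the new ingredients. Gerchinovitz and Lattimore [2016] rule out algorithm-dependent variance bounds for finitely many arms.

Our algorithm uses the radial potential of Bubeck et al. [2012]. It takes the contraction test and vector concentration bound from Mayo [2026], whose test adapts Lee et al. [2020]. Its largest exploration amplitude is that of Abernethy and Rakhlin [2009], and its smallest is that of Abernethy et al. [2008]. Ito and Takemura [2023] also trade the frequency of perturbations against their size. Cutkosky et al. [2022] perturb a boundary action to test for a tangential component in stochastic bandits. The variation bounds of Hazan and Kale [2011] use a learner-independent statistic and hold in expectation.

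## 2 Problem setting

The learner has independent seeds $\Xi_0,\Xi_1,\dots$, and $a_t$ is a measurable function of $\Xi_0,\dots,\Xi_t$ and the earlier feedback. Let $\mathcal F_t$ be generated by these seeds and the adversary's independent randomisation. An adaptive adversary chooses an $\mathcal F_{t-1}$-measurable $\theta_t\in\mathbb B$. With $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$, the mean action is $z_t=\mathbb E_ta_t$, a function of earlier seeds and feedback. If $z_t=0$, then $e_t$ is a fixed unit vector.

We work with gains $g_t=-\theta_t$ and feedback $Y_t=\langle a_t,g_t\rangle$, so
$$\mathrm{Reg}_T=\max_{\|v\|=1}\sum_{t\le T}\langle v-a_t,g_t\rangle.$$

**Notation.** Write $g_t=r_te_t+w_t$ with $w_t\perp e_t$. Put $\|x\|_t^2=\|x\|^2-(1-\omega(p_t))\langle e_t,x\rangle^2$, so that $V_T^\omega=\sum_t\|g_t\|_t^2$. Let $n=d-1$ and $\mathcal L=\log(eT/\delta)$. The absolute constant $C$ may change between lines. Concavity and monotonicity give
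$$\omega(sp)\ge s\,\omega(p)\quad(0\le s\le1),\qquad \omega(p)\ge p,\qquad \omega(p')\le\omega(p)(1+p'/p).\tag{3}$$
Since $F\ge1$, we have $p_\star\ge1/T$. If $p_\star<1$, its defining inequality is an equality.

## 3 Clipped exploration with multiscale probes

The algorithm runs in epochs. Each has a scale $\beta\ge4F$ and a state $X\in\mathbb R^d$ that accumulates gain estimates.

### 3.1 Sampling at every amplitude

Given $X$, set $e=X/\|X\|$, $p=\beta/(\beta+\|X\|)$ and $J=1+\lfloor\log_4(1/p)\rfloor$. Then $1<4^Jp\le4$. Draw $U$ uniformly from the unit sphere of $e^\perp$, and independently choose a branch from Table 2. There, $\mathrm{clip}$ projects onto $[-\beta/(2\sqrt p),\beta/(2\sqrt p)]$.

**Table 2.** One round, with the time index suppressed.

| Branch | Probability | Action $a$ | Estimate $\hat g$ | Observed square $\chi$ |
|---|---|---|---|---|
| tangent | $q_0=p/16$ | $U$ | $\mathrm{clip}(nY/q_0)\,U$ | $4p(nY/q_0)^2$ |
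| probe $j\in\{1,\dots,J\}$ | $q_j=4^jp/(16J)$ | $(1-4^{-j})e+2^{-j}U$ | $0$ | $B^2\omega(p)Y^2/(Jq_j)$ |
| radial | $q_{\rm r}=1-\sum_{j=0}^Jq_j$ | $\pm e$ | $Ya/q_{\rm r}$ | $4B^2\omega(p)Y^2$ |

The probes have total probability at most $1/3$, so $q_{\rm r}>1/2$. The radial branch gives probability $7p/16$ to $-e$ and the rest of its mass to $e$. Since $\sum_{j=0}^Jq_j4^{-j}=p/8$, the mean action is exactly $(1-p)e$.

### 3.2 Charging observations and setting the scale

Round $t$ has *charge* $c_t=\min\{1,\chi_t/\beta^2\}$, with conditional mean $\bar c_t=\mathbb E_tc_t$. The scale doubles once the charges reach a logarithmic threshold. The cap prevents one rare observation from raising the scale.

**Lemma 2 (Charges).** *If $B\ge\sqrt d$, then on every round:*

*(a) $\|\hat g_t\|\le\beta/(2\sqrt{p_t})$ and $p_t\|\hat g_t\|^2\le\beta^2c_t$;*

*(b) $\beta^2\bar c_t\le65B^2\|g_t\|_t^2$;*

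*(c) $\mathrm{Var}_t(Y_t)\le2\beta^2\bar c_t$.*

The next lemma says that a loss cannot bias the estimate without producing charge. Define
$$\eta_t=\sqrt{p_t}\,\|g_t-\mathbb E_t\hat g_t\|,\qquad M(p)=\min\Bigl\{\frac1{F\sqrt p},\ \frac1B\sqrt{\frac d{\omega(p)}}\Bigr\}.$$

**Lemma 3 (Clipping bias).** *On every round,*
$$\eta_t\le C\|w_t\|\sqrt{\bar c_t}\qquad\text{and}\qquad \eta_t\le CJ_t\beta\,\bar c_t\{1+M(p_t)\}.$$

### 3.3 Contracting the state

As in Mayo [2026], a pair $(\alpha,b)$ records a *cover*, which is a quadratic form on $\mathbb R^d\times\mathbb R$. The state defines a second form:
$$H(x,s)=\tfrac\alpha2(\|x\|^2+s^2)-s\langle b,x\rangle,\qquad A_X(x,s)=\tfrac{\|X\|}2\|x-se\|^2.$$
A *contraction* adds $A_X$ to $H$ and halves $X$.

> **Algorithm 1.** Input: $d,\delta,F,B,\omega$. For epochs $i=1,2,\dots$:
>
> 1. Set $\beta=2^{i+1}F$, $\ell=\log(8i^2/\delta)$, $X=0$ and $(\alpha,b)=(\beta,0)$.
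> 2. Repeat the following round until this epoch's charges sum to at least $2\ell$:
>    - If $\|X\|+\|X-b\|>\alpha$, set $(\alpha,b)\leftarrow(\alpha+\|X\|,b+X)$ and then $X\leftarrow X/2$.
>    - Play according to Table 2, record $c_t$, and set $X\leftarrow X+\hat g_t$.

Let $H_t$ be the cover after the test on round $t$. It is predictable, and nondecreasing within an epoch.

**Lemma 4 (Cover).** *For all $(x,s)$, we have $\|x-sz_t\|\le4\sqrt{p_tH_t(x,s)/\beta}$. An epoch prefix with at most $T$ rounds and minimum depth $\underline p$ contains at most $2\log_2(1+2T/\underline p)$ contractions.*

### 3.4 Computation

A round needs $O(d)$ arithmetic operations and memory, one evaluation of $\omega$, and one truncated geometric draw.

## 4 Regret analysis

Regret is subadditive over intervals, so we first treat a single epoch.

**Proposition 5 (Regret within an epoch).** *With probability at least $1-\delta$, the following holds for every $T$ and every epoch begun by round $T$. If $I$ is the set of its rounds up to $T$ and $\beta$ is its scale, then*
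$$\max_{\|v\|=1}\sum_{t\in I}\langle v-a_t,g_t\rangle\le C\mathcal L^2\beta+C\mathcal L^3\bigl(1+B\kappa_T^{-1/2}\bigr)\sqrt{\textstyle\sum_{t\in I}\|w_t\|^2}.$$
*If the epoch has ended by round $T$, then also $\beta^2\le65B^2V_T^\omega$.*

In Steps 1–5, sums run over $I$. We have $2\le\ell\le C\mathcal L$, because the epoch index is at most $T$. The stopping rule gives $\sum c_t\le3\ell$.

**Step 1: Fix the confidence event.** The values of $\beta$ and $\ell$ in epoch $i$ are deterministic, and membership of the epoch is predictable. Each of the following statements holds for all prefixes, except with probability $e^{-\ell}$.

1. $\sum c_t\le2\sum\bar c_t+\ell$, by Lemma B.1.
2. $\sum\bar c_t\le2\sum c_t+2\ell\le8\ell$, by the same lemma.
3. $\sum\langle z_t-a_t,g_t\rangle\le\beta(2\sum\bar c_t+\ell)$. Indeed, Lemma 2(c) and $e^x\le1+x+x^2$ for $x\le1$ give $\mathbb E_t\exp\{\langle z_t-a_t,g_t\rangle/\beta\}\le e^{2\bar c_t}$, so Ville's inequality applies.

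Step 4 adds a fourth event at the same level. The total failure probability is at most $\sum_i4\delta/(8i^2)<\delta$.

In a completed epoch, statement 1 gives $\sum\bar c_t\ge\ell/2\ge1$. Lemma 2(b) then yields $\beta^2\le65B^2V_T^\omega$.

**Step 2: Bound the depth from below.** Let $\Psi(X)=\|X\|-\beta\log(1+\|X\|/\beta)$. Its gradient $X/(\beta+\|X\|)$ is the mean action, and its Hessian has eigenvalues at most $1/(\beta+\|X\|)$. By Lemma 2(a), $\beta+\|\cdot\|$ is at least $\beta/(2p_t)$ on the segment from $X$ to $X+\hat g_t$. Hence
$$\Psi(X+\hat g_t)-\Psi(X)\le\langle z_t,\hat g_t\rangle+p_t\|\hat g_t\|^2/\beta\le\langle z_t,\hat g_t\rangle+\beta c_t.\tag{4}$$

Put $\underline p=\min_{t\in I}p_t$ and $K=1/\underline p$. At depth $\underline p$, the potential equals $\beta(K-1-\log K)\ge\beta(K/2-1)$. Contractions decrease $\Psi$. The term $\langle z_t,\hat g_t\rangle$ is at most $2|Y_t|$ on radial rounds and vanishes otherwise. On a radial round,
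$$|Y_t|\le\min\Bigl\{1,\ c_t+\frac{\beta\sqrt{c_t}}{2B\sqrt{\omega(\underline p)}}\Bigr\}.$$
Summing (4), and using Cauchy–Schwarz and $\beta\ge4F$, gives
$$K\le10\ell+\min\Bigl\{\frac TF,\ \frac4B\sqrt{\frac{\ell T}{\omega(\underline p)}}\Bigr\}.$$
Thus either $K\le20\ell$, or $F+B\sqrt{T\omega(\underline p)}\le10\sqrt\ell\,T\underline p$. In the second case, suppose $\underline p=sp_\star$ with $s<1$. By (2) and (3), the left side is at least $\sqrt s\,Tp_\star$, so $s\ge1/(100\ell)$. In all cases,
$$\underline p\ge\frac{p_\star}{100\ell}\ge\frac1{100\ell T}.\tag{5}$$
In particular, $J_t$ and the number of contractions are at most $C\mathcal L$.

**Step 3: Extract the contraction credit.** Fix a unit vector $v$. Let $m=H_t(v,1)$ for the last round $t$ of $I$. Thus $m$ equals $\beta$ plus the sum of $A_X(v,1)$ over the contractions. Consider
$$\Phi(X)=\Psi(X)-\langle v,X\rangle=A_X(v,1)-\beta\log(1+\|X\|/\beta).$$
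A contraction changes $\Phi$ by at most $\beta-A_X(v,1)/2$. By (4), an update changes it by at most $\langle z_t-v,\hat g_t\rangle+\beta c_t$. It starts at zero and ends above $-\beta\log(2/\underline p)$. Therefore
$$\sum\langle v-z_t,\hat g_t\rangle\le C\mathcal L\beta-m/2.\tag{6}$$

**Step 4: Control the noise for all comparators.** Put $\xi_t=\hat g_t-\mathbb E_t\hat g_t$ and $\bar\xi_t=(\xi_t,-\langle z_t,\xi_t\rangle)$. Then $\langle(x,s),\bar\xi_t\rangle=\langle x-sz_t,\xi_t\rangle$. Identify $H_t$ with its matrix. Lemmas 4 and 2(a) give
$$\|H_t^{-1/2}\bar\xi_t\|\le4\sqrt{p_t/\beta}\,\|\xi_t\|\le4\sqrt\beta,\qquad \mathbb E_t\|H_t^{-1/2}\bar\xi_t\|^2\le16\beta\bar c_t.$$

Outside the epoch, freeze $H_t$ and set $\bar\xi_t=0$. The process $H_t^{-1/2}\sum_{s\le t}\bar\xi_s$ satisfies the recursion of Lemma B.2, with contractions $H_t^{-1/2}H_{t-1}^{1/2}$. Apply that lemma with variance level $128\beta\ell$, which statement 2 guarantees. On the resulting event the process has norm at most $C\ell\sqrt\beta$. By Cauchy–Schwarz, every unit $v$ satisfies
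$$\Bigl|\sum\langle v-z_t,\xi_t\rangle\Bigr|\le C\ell\sqrt{\beta m}.\tag{7}$$

**Step 5: Pay for the bias.** Let $\Lambda=\sum\eta_t$. Lemma 4 gives
$$\sum\langle v-z_t,g_t-\mathbb E_t\hat g_t\rangle\le4\Lambda\sqrt{m/\beta}.$$
Add this to (6), (7) and statement 3, and maximise over $m\ge0$:
$$\sum\langle v-a_t,g_t\rangle\le C\mathcal L^2\beta+C\Lambda^2/\beta.$$
Lemma 3 and statement 2 bound $\Lambda$ in two ways:
$$\Lambda\le C\sqrt{\ell\textstyle\sum\|w_t\|^2},\qquad \Lambda\le C\mathcal L\ell\beta\{1+M(\underline p)\}.$$
By (3) and (5), $M(\underline p)\le10\sqrt\ell\,M(p_\star)$. By (2), $M(p_\star)\le B\sqrt{2/\kappa_T}$. Multiplying the two bounds on $\Lambda$ proves Proposition 5.

**Step 6: Sum the epochs and conclude Theorem 1(b).** The epoch containing round $T$ is either the first or follows a completed one. Its scale therefore satisfies $\beta_{\rm last}\le4F+17B\sqrt{V_T^\omega}$. If $\beta_{\rm last}\ge T$, the claim follows from $\mathrm{Reg}_T\le2T$. Otherwise there are at most $\log_2T$ epochs, and their scales sum to at most $2\beta_{\rm last}$. Sum Proposition 5, using Cauchy–Schwarz and $\sum_{t\le T}\|w_t\|^2\le V_T^\omega$. ∎

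## 5 Upper and lower bounds for specific weights

### 5.1 The linear weight

For $\omega(p)=p$, definition (2) gives $Tp_\star\asymp\min\{T,F+B^2\}$. Substitution in Theorem 1 yields the following.

**Corollary 6 (Frontier for the linear weight).** *Let $F\ge1$ and $B\ge\sqrt d$. Up to logarithmic factors in $F$ and $B$, the guarantee $F+B\sqrt{V_T}$ is attainable if and only if*
$$B^2(F+B^2)(F^2+B^2/d)\ge T.$$
*In particular, up to logarithms:*

*(a) the least value of $F+B^2$ is $d+T^{1/4}$;*

*(b) for $B=\sqrt d$, the least $F$ is $1+\min\{\sqrt T/d,(T/d)^{1/3}\}$;*

*(c) for $F=1$, the least $B$ is $\sqrt d+(dT)^{1/6}$.*

Hence $\widetilde O(1+\sqrt{dV_T})$ is attainable precisely for horizons up to $\widetilde O(d^2)$. At fixed $d$, the frontier in the coordinates $(\log_TF,\log_TB)$ is the polygonal line through
$$(0,\tfrac16),\qquad(\tfrac16,\tfrac16),\qquad(\tfrac14,\tfrac18),\qquad(\tfrac13,0).$$

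### 5.2 The largest free discount

**Corollary 7 (Threshold at weight $1/d$).**

*(a) With probability at least $1-\delta$, for all $T$, Algorithm 1 with $F=1$, $B=\sqrt d$ and $\omega(p)=p+(1-p)/d$ satisfies*
$$\mathrm{Reg}_T\le C\mathcal L^4\Bigl(1+\sqrt{dV_T+\textstyle\sum_{t\le T}\langle e_t,\theta_t\rangle^2}\Bigr).$$

*(b) Suppose $T\ge4B^2$ and $\omega(2B/\sqrt T)\le c_0d/(2B^4)$. Then the hypothesis of Theorem 1(a) forces $F\ge\frac12\sqrt{c_0}\,T^{1/4}B^{-3/2}$.*

*Proof.* In (a), $\kappa_T\ge d\,\omega(p_\star)\ge1$ for every $T$. In (b), we may assume $F\le\sqrt T$, so $p_\star\le2B/\sqrt T$. The second term of $\kappa_T$ is then at most $c_0/2$, and the first must be at least $c_0/2$. ∎

For $B=\sqrt d$, the threshold in (b) is $c_0/(2d)$, which matches (a).

No power discount is free. Fix $d$ and take $\omega(p)=p^\gamma$ with $0<\gamma\le1$. Then $p_\star\asymp\min\{1,F/T+(B^2/T)^{1/(2-\gamma)}\}$, and Theorem 1 gives the following optimal exponents of $T$.

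| Quantity minimised | Exponent |
|---|---|
| $F$, with $B$ polylogarithmic | $\min\{1/3,\ 1/(4-2\gamma)\}$ |
| $B$, with $F$ polylogarithmic | $\gamma/(8-2\gamma)$ |
| $F+B^2$ | $\min\{1/(7-3\gamma),\ \gamma/(4-\gamma)\}$ |

The first exponent tends to $1/4$ as $\gamma\downarrow0$, although it is zero for $\omega\equiv1$.

### 5.3 Lower bound for explore-or-exploit sampling

Call a learner *two-branch* if $\mathbb P(a_t\notin\mathbb Re_t\mid\mathcal F_{t-1})\le p_t$ on every round. This covers the samplers of Bubeck et al. [2012] and Mayo [2026], whatever estimator and tuning accompany them. For such learners only the first term of the index counts. Put $\kappa_T^\circ=B^2F^2p_\star$.

**Theorem 8 (Two-branch learners).** *Let $F,B\ge1$. If a two-branch learner satisfies (1) with probability at least $3/4$ against every adaptive adversary, then $\kappa_T^\circ\ge c_0$. Conversely, some two-branch learner satisfies Theorem 1(b) with $\kappa_T^\circ$ in place of $\kappa_T$.*

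Taking $\omega\equiv1$, a two-branch learner with regret $F+B\sqrt{\sum_t\|\theta_t\|^2}$ needs $F=\Omega(T^{1/4}B^{-3/2})$. Algorithm 1 attains $F=\widetilde O(1)$ and $B=\widetilde O(\sqrt d)$ for this weight. The probes therefore give a polynomial improvement even without any radial discount.

## 6 Discussion

Two quantities decide whether a second-order bound is attainable: how many spikes escape the exploration it pays for, and how much it charges for the radial noise that hides them. Up to logarithms, the answer is the same for i.i.d. losses at constant confidence and for adaptive adversaries at high confidence.

We have not determined the exact logarithmic factors, and the fourth power in Theorem 1(b) is not optimised. For a nonconcave weight, the lower bound applies to any concave weight above it, but we do not prove a matching upper bound.

## Appendix A. Sampling, bias, and the cover

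We suppress the time index.

**Proof of Lemma 2.** (a) On the tangent branch, $\beta^2c=4p\|\hat g\|^2$, and the range bound is the clipping level. On the radial branch, $\|\hat g\|\le2|Y|\le\beta/2$ and $p\|\hat g\|^2\le4pY^2\le\min\{\chi,\beta^2\}$. Probes have $\hat g=0$.

(b) We have $\mathbb E\langle U,w\rangle^2=\|w\|^2/n$. The radial, tangent and probe branches therefore contribute at most $4B^2\omega(p)r^2$, $64n\|w\|^2$ and $B^2\omega(p)(r^2+\|w\|^2)$ to $\mathbb E\chi$. Now use $n\le B^2$ and $\beta^2c\le\chi$.

(c) Since $\sum_jq_j4^{-j}=p/8$,
$$\mathrm{Var}(Y)\le\mathbb E\langle a-e,g\rangle^2\le\tfrac74pr^2+\tfrac p8\bigl(r^2+\|w\|^2/n\bigr)\le2\bigl(pr^2+q_0\|w\|^2/n\bigr).$$
By (a), the radial branch contributes at least $pr^2$ to $\beta^2\bar c$. On the tangent branch $\beta^2c\ge Y^2$, so that branch contributes at least $q_0\|w\|^2/n$. ∎

**Proof of Lemma 3.** The radial estimate is unbiased, so assume $w\ne0$. Put
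$$\zeta=\sqrt n\,\langle U,w\rangle/\|w\|,\qquad \tau=\beta\sqrt p/(32\sqrt n).$$
The variable $\zeta$ is symmetric, with $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta|\ge1/2)\ge3/16$.

*The tangent branch.* Clipping occurs when $\|w\||\zeta|>\tau$. By rotational symmetry the bias is parallel to $w$, with norm $\mathbb E[|\zeta|(\|w\||\zeta|-\tau)_+]$. For $x\ge0$ we have $(x-\tau)_+\le\min\{x,x^2/(4\tau)\}$. Hence
$$\eta\le\sqrt p\,\|w\|\min\{1,\|w\|/\tau\}.\tag{A.1}$$
The charge on this branch is $\min\{1,\|w\|^2\zeta^2/\tau^2\}$, so
$$p\min\{1,\|w\|^2/\tau^2\}\le C\bar c.\tag{A.2}$$
Together these prove the first claim.

If $\|w\|\le\tau$, they also give $\eta\le C\bar c\,\tau/\sqrt p\le C\beta\bar c$, which proves the second claim in that case. Assume from now on that $\|w\|>\tau$. Then $p\le C\bar c$, and
$$\eta\le\sqrt p\le C\bar c/\sqrt p\le C\beta\bar c/(F\sqrt p).\tag{A.3}$$

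*The probes.* Put $Q=(\beta/B)\sqrt{n/\omega(p)}$ and $y=\|w\|/(Q\sqrt p)$, so that $\eta\le Qpy$. On probe $j$,
$$Y=(1-4^{-j})r+2^{-j}\|w\|\zeta/\sqrt n.$$
By symmetry of $\zeta$, we have $|Y|\ge2^{-j}\|w\|/(2\sqrt n)$ with probability at least $3/32$, whatever the value of $r$. Consequently
$$\bar c\ge\frac{3p}{512J}\min\{4^j,4^{-j}y^2\}\qquad(1\le j\le J).$$
There are three cases.

- If $y<1$, then $\eta\le Qp\le CQ\bar c$.
- If $1\le y\le4^J$, choose $j$ with $4^{j-1}\le y\le4^j$. The minimum is at least $y/4$, so $\eta\le CJQ\bar c$.
- If $y>4^J$, take $j=J$. Since $4^Jp>1$, we get $\eta\le1\le CJ\bar c$.

Thus $\eta\le CJ\bar c\,(1+Q)$. Combining this with (A.3) proves the second claim. ∎

**Proof of Lemma 4.** The cover starts at $\frac\beta2(\|x\|^2+s^2)$ and only grows. After the test it dominates $A_X$. This is immediate after a contraction. Otherwise it follows from $\alpha-\|X\|\ge\|b-X\|$ and $\|x\|^2+s^2\ge2|s|\|x\|$. Therefore
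$$(\beta+\|X\|)\|x-se\|^2\le2\beta(\|x\|^2+s^2)+2A_X(x,s)\le6H(x,s).$$
It follows that
$$\|x-sz\|\le\|x-se\|+p|s|\le(\sqrt6+\sqrt2)\sqrt{pH(x,s)/\beta}.$$

The count follows the doubling argument of Mayo [2026]. We always have $\alpha>\|b\|$. Put $D=\alpha^2-\|b\|^2$ and $h=\|X\|$. A contraction increases $D$ by $2(\alpha h-\langle b,X\rangle)$, and this exceeds $D$. For $h\le\alpha$, square the test $\|X-b\|>\alpha-h$. For $h>\alpha$, the increase exceeds $2\alpha(\alpha-\|b\|)\ge D$.

Initially $D=\beta^2$, and each contraction adds at most $2\beta/\underline p$ to $\alpha$. After $N\le T$ contractions, $2^N\beta^2\le\alpha^2\le\beta^2(1+2T/\underline p)^2$. ∎

## Appendix B. Martingale tools

**Lemma B.1.** *Let $Z_t\in[0,1]$ be adapted, with conditional means $\bar Z_t$, and let $\ell>0$. Each of the inequalities*
$$\sum Z_t\le2\sum\bar Z_t+\ell,\qquad \sum\bar Z_t\le2\sum Z_t+2\ell$$
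*holds for all prefixes with probability at least $1-e^{-\ell}$.*

*Proof.* By convexity, the conditional means of $e^{Z_t}$ and $e^{-Z_t}$ are at most $e^{2\bar Z_t}$ and $e^{-\bar Z_t/2}$. Apply Ville's inequality. ∎

The next result is Proposition 7(a) of Mayo [2026], derived there from Pinelis [1994, Theorem 3.4].

**Lemma B.2.** *Let $Z_0=0$ and $Z_t=K_tZ_{t-1}+\zeta_t$ in a Euclidean space. Suppose the $K_t$ are predictable linear contractions and the $\zeta_t$ are martingale differences with $\|\zeta_t\|\le R$. Fix $\sigma^2,\ell>0$. With probability at least $1-e^{-\ell}$, every $t$ with $\sum_{s\le t}\mathbb E_s\|\zeta_s\|^2\le\sigma^2$ satisfies*
$$\|Z_t\|\le\sqrt{2\sigma^2(\ell+\log2)}+R(\ell+\log2)/3.$$

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 1(a)

Write $p=p_\star$, $\omega_\star=\omega(p)$, $\kappa=\kappa_T$ and $\varepsilon=10^{-9}$. We may assume $\kappa\le\varepsilon/400$. Then $p\le\kappa<1$, so $Tp=F+B\sqrt{T\omega_\star}$. Set
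$$\beta=F+B\sqrt{\frac{\omega_\star}{dp}},\qquad \mu=\frac\beta{Tp},\qquad \lambda=\frac\varepsilon{Tp}.$$
Using $Tp\ge1$, we have
$$\mu\le1\le\beta,\qquad B^2\omega_\star\mu^2T\le\beta^2,\qquad \frac{B^2\omega_\star}{dp}\le\beta^2,\qquad B^2\beta^2p\le2\kappa.\tag{C.1}$$

Let $u,f_1,\dots,f_n$ be an orthonormal basis, and let $f_0=0$. Draw independent variables $S_t\sim\mathrm{Bernoulli}(\lambda)$ and $R_t$ with density $\nu(r)=2\sin^2(\pi r)$ on $[0,1]$. Under $\mathbb P_i$, for $0\le i\le n$, the gains are
$$g_t=\tfrac12(\rho_tu+S_tf_i),\qquad \rho_t=\mu+S_tR_t/\sqrt d.$$
They are i.i.d., lie in $\mathbb B$, and are independent of the learner's seeds. Averaging the hypothesis shows that (1) has probability at least $3/4$ under each $\mathbb P_i$.

**Step 1: Control the quadratic form.** Define
$$D_t=1-\langle a_t,u\rangle,\qquad \bar D_t=1-\langle z_t,u\rangle,\qquad y=\frac1{Tp}\sum_{t\le T}\bar D_t,\qquad k=\sum_{t\le T}S_t.$$
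Use the filtration that reveals $(\Xi_t,S_t,R_t)$ on round $t$. Apply Lemma B.1 with $\ell=4$ to $D_t/2$ and to $S_t(D_t+\bar D_t)/4$. Apply Chebyshev's inequality to $k$, whose mean is $\varepsilon/p\ge400$. Under each $\mathbb P_i$, with probability at least $0.95$,
$$Tpy\le2\sum D_t+16,\qquad \sum S_t(D_t+\bar D_t)\le4\varepsilon y+16,\qquad \frac\varepsilon{2p}\le k\le\frac{2\varepsilon}p.\tag{C.2}$$

Since $\bar D_t=1-(1-p_t)\langle e_t,u\rangle$, we have
$$p_t\le\bar D_t,\qquad 1-\langle e_t,u\rangle^2\le2\bar D_t.\tag{C.3}$$
With (3), these give $\|u\|_t^2\le3\omega_\star(1+\bar D_t/p)$. Also,
$$\|g_t\|_t^2\le(\mu^2+S_t/d)\|u\|_t^2+S_t\|f_i\|^2.$$
On (C.2), summation yields
$$V_T^\omega\le3\omega_\star\Bigl\{\mu^2T(1+y)+\frac{18+4y}{dp}\Bigr\}+k\|f_i\|^2.$$
By (C.1), $B^2$ times the first term is at most $57\beta^2(1+y)$. So whenever (1) and (C.2) both hold,
$$\mathrm{Reg}_T\le9\beta\sqrt{1+y}+B\sqrt k\,\|f_i\|.\tag{C.4}$$

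**Step 2: Limit exploration under the null law.** Under $\mathbb P_0$ the best action is $u$. On (C.2),
$$\mathrm{Reg}_T=\tfrac12\sum\rho_tD_t\ge\tfrac\mu4(Tpy-16)\ge\beta(y/4-4).$$
With (C.4), this gives $y\le16+36\sqrt{1+y}$, and hence $y\le1400$. The event $E=\{y\le1400\}$ therefore has $\mathbb P_0(E)\ge0.7$.

**Step 3: Transfer $E$ to an alternative.** Let $\mathcal H_t$ be generated by the seeds, spike indicators and feedback through round $t$. The variables $R_t$ are not included, and $E\in\mathcal H_T$. Given $\mathcal H_{t-1}$, the pair $(\Xi_t,S_t)$ has the same law under every $\mathbb P_i$. If $S_t=0$, so does the feedback.

Suppose $S_t=1$, and put $s=\langle a_t,u\rangle$. If $s>1/2$, the feedback laws under $\mathbb P_0$ and $\mathbb P_i$ are the same affine image of $R_t$ and $R_t+\Delta_i$, where $\Delta_i=\sqrt d\,\langle a_t,f_i\rangle/s$. One minus their Hellinger affinity is
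$$\tfrac12\int\bigl(\sqrt{\nu(r-\Delta_i)}-\sqrt{\nu(r)}\bigr)^2dr\le\tfrac12\Delta_i^2\int\bigl((\sqrt\nu)'\bigr)^2\le5\Delta_i^2.$$
Moreover, $n^{-1}\sum_{i\ge1}\Delta_i^2\le2(1-s^2)/s^2\le12D_t$. If $s\le1/2$, one minus the affinity is at most $1\le2D_t$.

Let $L_{t,i}$ be the density, at $Y_t$, of the absolutely continuous part of the conditional feedback law under $\mathbb P_i$ with respect to that under $\mathbb P_0$. Put $h_{t,i}=1-\mathbb E_0[\sqrt{L_{t,i}}\mid\mathcal H_{t-1}]$, where $\mathbb E_0$ is expectation under $\mathbb P_0$. The preceding bounds give
$$\frac1n\sum_{i=1}^n\sum_{t\le T}h_{t,i}\le60\lambda\sum_{t\le T}\bar D_t=60\varepsilon y.\tag{C.5}$$

Let $\tau_i$ be the last $t\in\{0,\dots,T\}$ with $\sum_{s\le t}h_{s,i}\le1/800$. The event $\{t\le\tau_i\}$ is predictable. Set $M_i=\prod_{t\le\tau_i}\sqrt{L_{t,i}}$. Successive conditioning gives
$$\mathbb E_0M_i^2\le1,\qquad \mathbb E_0\Bigl[M_i\Big/\prod_{t\le\tau_i}(1-h_{t,i})\Bigr]=1.$$
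The product is at least $1-1/800$. Hence $\mathbb E_0M_i\ge1-1/800$ and $\mathbb E_0(1-M_i)^2\le1/400$. Since $M_i^2\ge1-2|1-M_i|$,
$$\mathbb P_i(E)\ge\mathbb E_0\bigl[M_i^2\,\mathbf 1_{E\cap\{\tau_i=T\}}\bigr]\ge\mathbb P_0(E\cap\{\tau_i=T\})-0.1.$$
On $E$, (C.5) shows that the fraction of indices with $\tau_i<T$ is at most $800\cdot60\cdot1400\,\varepsilon<0.1$. Averaging over $i$, some $i\ge1$ has $\mathbb P_i(E)\ge0.5$.

**Step 4: Compute the regret under that alternative.** The intersection of $E$, (1) and (C.2) has $\mathbb P_i$-probability at least $0.2$. Work on it, and put $A=\sum\rho_t\le\mu T+k\le2\beta/p$. Then
$$2\,\mathrm{Reg}_T=\sqrt{A^2+k^2}-A+\sum\rho_tD_t-\sum S_t\langle a_t,f_i\rangle.$$
We have $\langle a_t,f_i\rangle^2\le2D_t$ and $\sum S_tD_t\le17$. By Cauchy–Schwarz,
$$2\,\mathrm{Reg}_T\ge\frac{k^2}{2A+k}-\sqrt{34k}\ge\frac{\varepsilon^2}{20p\beta}-\frac6{\sqrt p}.$$
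Comparing with (C.4) gives
$$\frac{\varepsilon^2}{20p\beta}\le674\beta+\frac{8B}{\sqrt p}.\tag{C.6}$$
Multiply by $p\beta$ and use (C.1) to obtain $\varepsilon^2/20\le1348\kappa+8\sqrt{2\kappa}$. Thus $\kappa$ is bounded below by an absolute constant. ∎

### C.2 Proof of Theorem 8

*Lower bound.* Assume $\kappa_T^\circ\le\varepsilon/400$. Repeat the construction with $\beta=F$ and $R_t=0$. The null gains are $\mu u/2$. The alternative is the adaptive adversary
$$g_t=\tfrac12\bigl\{\mu u+S_t\bigl(f_1-\langle f_1,e_t\rangle e_t\bigr)\bigr\}.$$
The third inequality of (C.1) was used only for the radial mask, which is now absent. The others hold with $\kappa_T^\circ$ in place of $\kappa$. Steps 1 and 2 therefore apply and give $\mathbb P_0(E)\ge0.7$.

In place of Step 3, couple the two runs using the same seeds and spike indicators. Their feedback agrees until a round on which $S_t=1$ and the null action lies outside $\mathbb Re_t$. In the null run, such a round has conditional probability at most $\lambda p_t\le\lambda\bar D_t$. Sum over the rounds satisfying the predictable condition $\sum_{s\le t}\bar D_s\le1400Tp$. The probability that the null run lies in $E$ and the runs separate is then at most $1400\varepsilon$. So $E$ has probability at least $0.5$ under the alternative.

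In Step 4, replacing each projected spike by $f_1$ along the realised actions changes the regret by at most
$$\sum S_t|\langle f_1,e_t\rangle|\le\sqrt{2k\textstyle\sum S_t\bar D_t}\le\sqrt{34k},$$
by (C.3) and (C.2). Hence (C.6) holds with $20B$ in place of $8B$. This bounds $\kappa_T^\circ$ below by an absolute constant. We choose $c_0$ small enough for both lower bounds.

*Upper bound.* Delete the probes from Algorithm 1 and give $-e$ probability $15p/32$. The mean action remains $(1-p)e$, and the learner leaves $\mathbb Re$ with probability $p/16$. Lemma 2 still holds: in part (c), the coefficient of $pr^2$ becomes $15/8+1/16\le2$. Lemma 3 holds with $M(p)=1/(F\sqrt p)$, by (A.1)–(A.3). Since $M(p_\star)=B/\sqrt{\kappa_T^\circ}$, the argument of Section 4 gives the claim. ∎
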